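# A One-Column Preconditioner Giving Square-Root Acceleration of the Generalised AOR Method for Linear Complementarity Problems with Well-Mixing M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised AOR method with the generalised Hadjidimos preconditioner is studied for linear complementarity problems with an irreducible, possibly nonsymmetric M-matrix of order $n\ge3$. Let $\delta$ measure the distance of the matrix from singularity, and let $\tau$ be its mixing constant. Throughout the parameter range in the comparison theorem of Liu and Li, the worst-case convergence factor is at least $1-8\tau\delta$. We construct a column outside that range for which, with suitable under-relaxation, the projected iteration has factor at most $1-c\sqrt\delta$. This holds for every nonnegative initial vector and every right-hand side with nonnegative first component. The constant $c>0$ depends only on $\tau$ and one relaxation parameter. The resulting iteration count is optimal up to a logarithm, both among Jacobi-type sweeps and among sweeps with bounded parameters.

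**AMS subject classifications:** 65F10, 65F08, 90C33

**Key words:** Linear complementarity problem, generalised Hadjidimos preconditioner, PGAOR, M-matrix, comparison theorem.

## 1. Introduction

A simple way to precondition a linear system is to add multiples of its first equation to the others. For a matrix

$$A=\begin{pmatrix}1&-b^\top\\-h&A_{22}\end{pmatrix},$$

this amounts to multiplication by

$$P(t)=\begin{pmatrix}1&0\\h+t&I\end{pmatrix},\qquad t\in R^{n-1}.\tag{1.1}$$

The choice $t=-h$ leaves the system unchanged, and $t=0$ is the complete elimination of Milaszewicz [14]. Hadjidimos, Noutsos and Tzoumas [9] introduced a weight in each row.

Liu and Li [12] wrote the entries of the column as $-\gamma_ia_{i1}-\beta_i$ and called (1.1) the generalised Hadjidimos preconditioner. They combined it with the generalised AOR (GAOR) method [11] for the linear complementarity problem $LCP(A,f)$: find $z\in R^n$ such that

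$$z\ge0,\qquad Az-f\ge0,\qquad z^\top(Az-f)=0.\tag{1.2}$$

Their main comparison result [12, Theorem 4.2] concerns irreducible M-matrices, relaxation parameters at most one, and the range

$$-h\le t\le0.\tag{1.3}$$

It states that preconditioning does not increase the spectral radius of the AOR matrix. They also observed faster convergence in one experiment outside (1.3), and left such parameters for later study.

Further comparison theorems were given by Saberi Najafi and Edalatpanah [17] and by Miao and Zhang [13]. Dai, Li, Li and Bai [6] treated general preconditioners for which $PA$ is a Z-matrix, and Song [19] gave general and strict comparisons for linear systems. These results compare spectral radii within the Z-matrix or H-matrix framework. To our knowledge, none changes the order of the convergence rate by means of one column.

Acceleration has also been obtained in other ways. Cryer [5] analysed projected overrelaxation for symmetric positive definite matrices. Momentum, introduced by Polyak [16], gives square-root rates for affine fixed point problems under reversibility or restrictions on the spectrum [1, 8]. Rank-one corrections of a slow mode are used in value iteration [3, 10]. The safeguarded projected method of [18] applies to nonsymmetric problems, for which its global bound is the contraction factor of the underlying sweep.

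In this paper we keep the algorithm of [12] and take $t>0$. The residual of the first equation then acts as a momentum term of rank one. Section 2 attaches two numbers to an irreducible M-matrix of order $n\ge3$. The first, $\delta$, may be taken to be one minus the Jacobi spectral radius of $A_{22}-hb^\top$. The second is a finite mixing constant $\tau$. For $f_1\ge0$ and nonnegative initial vectors we prove the following.

1. In the range (1.3), with relaxation parameters at most one, the worst-case convergence factor is at least $1-8\tau\delta$ (Theorem 4.1).
2. Relax rows $2,\dots,n$ by any $\omega\in(0,1)$, and the first row by a sufficiently small constant. Then a column $t>0$, independent of $f$, gives global convergence of the projected iteration with factor at most $1-c(\tau,\omega)\sqrt\delta$ (Theorems 3.1 and 4.2). Neither symmetry nor strict complementarity is assumed.
3. On a family with $\tau=1$, at least a constant multiple of $\delta^{-1/2}$ steps is necessary in the worst case. This holds for Jacobi-type sweeps with any admissible real column, and for general sweeps with bounded parameters (Theorem 4.3).

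For bounded $\tau$, the rate therefore improves on every choice in [12, Theorem 4.2] by a factor of order at least $\delta^{-1/2}$. A gain is guaranteed only when $\delta$ is small in terms of $\tau$ and $\omega$.

Section 2 contains the preliminaries and the new parameters. Convergence is proved in Section 3 and the comparison theorems in Section 4. Examples follow in Section 5, and conclusions in Section 6.

## 2. Preliminaries and the New PGAOR

Inequalities and the positive part $(\cdot)_+$ are understood componentwise, $\mathbf 1$ is the vector of ones, and $\rho$ is the spectral radius. M-matrices are nonsingular unless stated otherwise. We use the Perron–Frobenius theorem and two further standard facts [2]: Schur complements of M-matrices are M-matrices, and (1.2) has a unique solution $z^*$ when $A$ is an M-matrix.

Throughout, $A$ is an M-matrix of order $n\ge3$, partitioned as in Section 1, such that

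$$b\ne0\quad\text{and}\quad S=A_{22}-hb^\top\ \text{is irreducible}.\tag{2.1}$$

Every irreducible M-matrix with $a_{11}=1$ satisfies (2.1), since a passage through the index 1 in the graph of $A$ gives an edge of $hb^\top$.

Write $z=(x,y)$ with $x\in R$, and put $g=(f_2,\dots,f_n)^\top+f_1h$. Then

$$\tilde A=P(t)A=\begin{pmatrix}1&-b^\top\\t&S-tb^\top\end{pmatrix},\qquad\tilde f=P(t)f=\begin{pmatrix}f_1\\g+f_1t\end{pmatrix}.$$

The following is essentially [12, Lemma 3.2].

**Lemma 2.1.** *Let $f_1\ge0$. For every real $t$, the vector $(x,y)$ solves $LCP(\tilde A,\tilde f)$ if and only if $x=b^\top y+f_1$ and $y$ solves $LCP(S,g)$. In particular, the solution $z^*=(x^*,y^*)$ does not depend on $t$.*

*Proof.* For $y\ge0$, the first complementarity condition is equivalent to $x=(b^\top y+f_1)_+=b^\top y+f_1$. The residual of the remaining rows is then $Sy-g$. □

Split $\tilde A=\tilde D-\tilde L-\tilde U$ into diagonal, strictly lower and strictly upper triangular parts. We call $t$ *admissible* if $\tilde D$ has positive diagonal.

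**Algorithm 2.1.** Preconditioned GAOR (PGAOR)

1. Choose an admissible $t$, a number $\alpha\in[0,1]$, a positive diagonal matrix $\Omega$, and $z^0\ge0$.
2. For $k=0,1,\dots$, compute componentwise

$$z^{k+1}=\Big(z^k-\Omega\tilde D^{-1}\big[\tilde Az^k-\tilde f-\alpha\tilde L(z^{k+1}-z^k)\big]\Big)_+.\tag{2.2}$$

This is the algorithm of [12], with the signs arranged to agree with (1.2) and with the AOR matrix in its comparison theorem. The rank-one part of $\tilde A$ can be applied through a running sum, so a step costs only $O(n)$ more operations than a GAOR step.

We next normalise the problem. Fix any $v>0$ with $Sv\ge0$. Possible choices are $S^{-1}\mathbf 1$, the Perron vector of the Jacobi matrix of $S$, and $\mathbf 1$ if $A$ is diagonally dominant by rows. Divide the variable $x$ and the first row by $b^\top v$. For $i\ge2$, divide $y_i$ by $v_i$ and row $i$ by $S_{ii}v_i$. The iteration (2.2) commutes with this scaling, which multiplies $t_i$ and $h_i$ by $b^\top v/(S_{ii}v_i)$.

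Unless stated otherwise we work in the scaled variables, where

$$b^\top\mathbf 1=1,\qquad S=I-J,\qquad J=L+U\ge0,\qquad\delta_i:=(S\mathbf 1)_i\in[0,1].$$

Here $L$ and $U$ are strictly lower and strictly upper triangular. The matrix $S_0=S-\operatorname{diag}(\delta_i)$ satisfies $S_0\mathbf 1=0$, and there is a unique probability vector $\pi>0$ with $\pi^\top S_0=0$. Put

$$\langle y,\hat y\rangle=\sum_i\pi_iy_i\hat y_i,\qquad\|y\|^2=\langle y,y\rangle,\qquad\|y\|_1=\sum_i\pi_i|y_i|,\qquad y^\perp=y-\langle y,\mathbf 1\rangle\mathbf 1,$$

and $\|z\|^2=x^2+\|y\|^2$.

**Definition 2.1.** Let $\delta=\sum_i\pi_i\delta_i\in(0,1]$. A number $\tau\ge1$ is a *mixing constant* if, for all $y$,

$$\|y^\perp\|^2\le\tau\langle S_0y,y\rangle,\qquad\|y^\perp\|_1\le\tau\|S_0y\|_1,\qquad b\le\tau\pi.\tag{2.3}$$

A finite $\tau$ always exists, because $J$ is irreducible and

$$2\langle S_0y,y\rangle=\sum_{i,j}\pi_iJ_{ij}(y_i-y_j)^2.\tag{2.4}$$

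If $v$ is the Perron vector, then $\delta_i=\delta=1-\rho(J)$ for all $i$.

To define the new method, let

$$0\le\alpha\le1,\qquad0<\omega<1,\qquad0<\eta\le\tfrac12,\qquad0<\varepsilon\le\min\{\eta/2,\sqrt{\eta\delta}\},\tag{2.5}$$

and set

$$\bar\eta=\eta-\varepsilon,\qquad\lambda=\frac{\bar\eta}{1-\alpha\eta},\qquad N=(\omega^{-1}-1)I+(1-\alpha)L+U.$$

The **new PGAOR** is Algorithm 2.1 with

$$\Omega=\operatorname{diag}(\eta,\omega,\dots,\omega),\qquad t_i=\frac{\lambda(N\mathbf 1)_i}{1+\lambda\big(b_i/\omega+\alpha\sum_{j<i}b_j\big)}.\tag{2.6}$$

Since $\omega^{-1}-1\le(N\mathbf 1)_i\le\omega^{-1}$, we have $t_ib_i<1$, so $t$ is admissible. Since $\eta/2\le\lambda\le2\eta\le1$, we also have

$$\frac{1-\omega}{1+\omega}\le\frac{t_i}{\lambda}\le\frac1\omega.\tag{2.7}$$

If $v$ is the Perron vector and $\delta<\eta(1-\omega)/4$, then $b^\top S^{-1}t>1$ and hence $\det(S-tb^\top)<0$. In that case $\tilde A$ has a positive diagonal and a negative principal minor. It is therefore not an H-matrix, and the usual convergence theory does not apply.

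## 3. Convergence Analysis

In this section $f_1\ge0$, $z^0\ge0$, and the parameters are given by (2.5) and (2.6). The letters $c,C$ denote positive constants that may change from line to line. **These constants, and those in $O(\cdot)$, depend only on $\tau$ and $\omega$.**

We construct a Lyapunov function from a kinetic energy and the integral of a monotone scalar function. This form is familiar from absolute stability theory, cf. [20]. The difficulty here is that a nonsymmetric problem has no objective function to supply the integral. Lemma 3.3 provides a substitute, and Lemmas 3.4 and 3.6 control the error made in using it.

Let $T$ be lower triangular with $T_{ii}=t_ib_i/\omega$ and $T_{ij}=\alpha t_ib_j$ for $j<i$. Put

$$B=N-T,\qquad q=B\mathbf 1,\qquad\nu=\langle q,\mathbf 1\rangle.$$

The choice (2.6) says exactly that $t=\lambda q$.

By the Cauchy–Schwarz inequality, a matrix $F\ge0$ with $F\mathbf 1\le\gamma\mathbf 1$ and $\pi^\top F\le\gamma\pi^\top$ has $\|F\|\le\gamma$. This applies to $J$ and $L$ with $\gamma=1$, and to $N$ with $\gamma=1/\omega$. Moreover, $0\le T\le C\eta\mathbf 1\pi^\top$ by (2.3) and (2.7). Thus

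$$\|T\|\le C\eta,\qquad\|B\|\le C,\qquad|\pi^\top B|\le C\pi^\top,\qquad c\le q_i\le C,\qquad c\le\nu\le C.\tag{3.1}$$

For any $y$ we have $\delta\langle y,\mathbf 1\rangle^2\le2\sum_i\pi_i\delta_iy_i^2+2\|y^\perp\|^2$, so (2.3) gives

$$\langle Sy,y\rangle\ge c\big(\|y^\perp\|^2+\delta\|y\|^2\big).\tag{3.2}$$

Call $(y,w)$ *complementary* if $y,w\ge0$ and $y^\top w=0$. Any two complementary pairs satisfy

$$(y_i-\hat y_i)(w_i-\hat w_i)\le0\quad\text{for all }i.\tag{3.3}$$

Define $w^*=Sy^*-g$ and

$$e^k=y^k-y^*,\qquad a_k=\bar\eta\,(b^\top y^k+f_1-x^k),\qquad u^{k+1}=e^{k+1}-e^k-a_k\mathbf 1.$$

**Lemma 3.1.** *For $k\ge0$ there is a complementary pair $(y^{k+1},w^{k+1})$ such that*

$$Bu^{k+1}+Se^{k+1}=w^{k+1}-w^*.\tag{3.4}$$

*Moreover,*

$$a_{k+1}-a_k=\bar\eta\,b^\top u^{k+1}-\varepsilon a_k.\tag{3.5}$$

*Proof.* The first component before projection is $(1-\eta)x^k+\eta(b^\top y^k+f_1)\ge0$. Hence $x^{k+1}-x^k=\eta a_k/\bar\eta$, which gives (3.5).

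The other rows of (2.2) say that $y^{k+1}$ is complementary to

$$w^{k+1}=(\omega^{-1}I-\alpha L-T)(y^{k+1}-y^k)+Sy^k-g-(1-\alpha\eta)\frac{a_k}{\bar\eta}\,t.$$

The first matrix equals $B+S$, and the last term equals $-a_kB\mathbf 1$. This gives (3.4). □

For $k\ge1$ put

$$\phi_k=-\frac{\langle Bu^k,\mathbf 1\rangle}{\nu},\qquad m_k=\frac{\langle Be^k,\mathbf 1\rangle}{\nu},\qquad s_k=\frac{\langle q,e^k\rangle}{\nu},\qquad R_k=\|(u^k)^\perp\|.$$

From now on $k\ge1$. We omit the index $k$ and use a prime for the index $k+1$.

The linear map $u\mapsto u+\phi\mathbf 1$ has norm at most $C$ and annihilates $\mathbf 1$. Therefore, with $r=B(u+\phi\mathbf 1)$,

$$|\phi|\le C\|u\|,\qquad\|u+\phi\mathbf 1\|+\|r\|\le CR,\qquad\langle r,\mathbf 1\rangle=0,\tag{3.6}$$

and (3.4) becomes

$$Se=\phi q-r+w-w^*.\tag{3.7}$$

**Lemma 3.2.** *We have*

$$|b^\top e-m|+|s-m|\le C\|u\|,\tag{3.8}$$

$$\phi s\ge c\big(\|e^\perp\|^2+\delta\|e\|^2\big)-CR^2.\tag{3.9}$$

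*Proof.* For (3.8) we use a discrete form of the $L^1$ argument of Brezis and Strauss [4]. By (3.4), $S_0e+\zeta=-Bu$, where $\zeta_i=\delta_ie_i+w_i^*-w_i$. By (3.3), $e_i\zeta_i\ge0$, so there is a vector $\xi$ of signs with $\xi_ie_i=|e_i|$ and $\xi_i\zeta_i=|\zeta_i|$. Now

$$\langle S_0e,\xi\rangle\ge\langle S_0|e|,\mathbf 1\rangle=0.$$

Hence $\|\zeta\|_1\le\|Bu\|_1$ and $\|S_0e\|_1\le2\|Bu\|_1$. By (2.3), $\|e^\perp\|_1\le C\|u\|$.

Each of $b^\top e$, $m$ and $s$ has the form $\langle\vartheta,e\rangle$ with $\langle\vartheta,\mathbf 1\rangle=1$ and $\max_i|\vartheta_i|\le C$. Each therefore differs from $\langle e,\mathbf 1\rangle$ by at most $C\|e^\perp\|_1$, which proves (3.8).

The inner product of (3.7) with $e$ gives $\langle Se,e\rangle\le\nu\phi s+CR\|e^\perp\|$. Then (3.9) follows from (3.2) and Young's inequality. □

**Lemma 3.3.** *There is a convex function $\Phi:R\to R$, independent of $k$, with continuous derivative $\theta$ and*

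$$c\delta\sigma^2\le\Phi(\sigma)\le\sigma^2/2,\tag{3.10}$$

*such that for every real $\psi$, with $\sigma=s+\phi-\psi$,*

$$\phi\psi\ge\theta(\sigma)\psi+\big(\phi-\theta(\sigma)\big)^2-CR^2.\tag{3.11}$$

*Proof.* For $\xi\in R$ let $\hat y$ solve $LCP(S,g+\xi q)$, with residual $\hat w$. Put $\hat e=\hat y-y^*$ and $\hat s(\xi)=\langle q,\hat e\rangle/\nu$. Then $\hat s(0)=0$ and

$$S\hat e=\xi q+\hat w-w^*.\tag{3.12}$$

Subtracting two such equations and using (3.2) and (3.3), we obtain

$$c\delta\big(\hat s(\xi_1)-\hat s(\xi_2)\big)^2\le(\xi_1-\xi_2)\big(\hat s(\xi_1)-\hat s(\xi_2)\big).$$

The difference quotients of $\xi\mapsto\xi+\hat s(\xi)$ thus lie in $[1,C/\delta]$. Let $\theta$ be the inverse of this function, and let $\Phi(\sigma)=\int_0^\sigma\theta$. Convexity and (3.10) follow.

Next subtract (3.12) from (3.7) and take the inner product with $e-\hat e$. This gives

$$\tau^{-1}\|(e-\hat e)^\perp\|^2\le\nu(\phi-\xi)\big(s-\hat s(\xi)\big)+CR\|(e-\hat e)^\perp\|.$$

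Consequently $(\phi-\xi)(s-\hat s(\xi))\ge-CR^2$ for every $\xi$. For $\xi=\theta(\sigma)$ we have $\hat s(\xi)=\sigma-\xi$, so $s-\hat s(\xi)=\psi-(\phi-\xi)$. This is (3.11). □

The remaining estimates for one step are expressed through

$$\kappa=\frac\varepsilon\eta,\qquad W=\|u'\|^2+\kappa a^2,\qquad Y=\varepsilon\delta\|e'\|^2,\qquad G=\big(\|u'-u\|^2+R'^2\big)^{1/2}.$$

Since $\kappa\le1/2$, relations (3.5) and (3.6) give

$$\varepsilon|a|+|a'-a|\le C\eta\sqrt W,\qquad|\phi'|\le C\sqrt W,\qquad|\phi'-\phi|\le CG.\tag{3.13}$$

**Lemma 3.4.** *Let $H(u)=\frac12\sum_{i,j}\pi_iN_{ij}u_j^2$ and $V=H(u)-\nu a\phi$. Then $c\|u\|^2\le H(u)\le C\|u\|^2$ and*

$$V'-V\le-cG^2+C\eta W.$$

*Proof.* The bounds on $H$ follow from $N_{ii}=\omega^{-1}-1>0$ and $\pi^\top N\le\pi^\top/\omega$.

Subtract consecutive instances of (3.4), and take the inner product with $d=e'-e=u'+a\mathbf 1$. We have $\langle w'-w,d\rangle\le0$ and $\langle Sd,d\rangle\ge\langle S_0u',u'\rangle$. Using $\|T\|\le C\eta$, we obtain

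$$\langle N(u'-u)+S_0u',u'\rangle\le\nu a(\phi'-\phi)+C\eta G\sqrt W.\tag{3.14}$$

The matrix $N+\alpha L$ agrees with $J$ off the diagonal, so

$$\big(N(u'-u)+S_0u'\big)_i=\sum_jN_{ij}(u_i'-u_j)+\alpha\sum_jL_{ij}(u_i'-u_j').$$

Apply the identity $2\xi(\xi-\zeta)=(\xi-\zeta)^2+\xi^2-\zeta^2$ to each term, and note that $\sum_{i,j}\pi_iJ_{ij}(u_i'^2-u_j'^2)=0$. The left side of (3.14) then equals $H(u')-H(u)+Q/2$, where

$$Q=\sum_{i,j}\pi_i\big[N_{ij}(u_i'-u_j)^2+\alpha L_{ij}(u_i'-u_j')^2\big].$$

The diagonal terms give $Q\ge(\omega^{-1}-1)\|u'-u\|^2$. By (2.3) and (2.4),

$$\frac2\tau R'^2\le\sum_{i,j}\pi_i(N+\alpha L)_{ij}(u_i'-u_j')^2\le2Q+\frac2\omega\|u'-u\|^2.$$

Hence $Q\ge cG^2$. Finally, (3.13) gives $a(\phi'-\phi)=a'\phi'-a\phi+O(\eta W)$, and the last term of (3.14) is absorbed by Young's inequality. □

**Lemma 3.5.** *Let $p=a-\bar\eta(b^\top e-m)$, $K=p^2/(2\bar\eta)$ and $X=\varepsilon pm/\bar\eta$. Then $\varepsilon K'\le CW$ and*

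$$K'-K\le-a\phi'-\kappa a^2+C\eta W,$$

$$X'-X\le-\tfrac12\varepsilon\phi's'-cY+CW.$$

*Proof.* The definitions and (3.5) give

$$m'-m=a-\phi',\qquad p'-p=-\bar\eta\phi'-\varepsilon a.$$

By (3.8) and (3.13), $p'=a+O(\eta\sqrt W)$, and then also $p=a+O(\eta\sqrt W)$. In particular $\varepsilon K'\le CW$. The estimate for $K'-K$ follows from

$$K'-K\le p'(p'-p)/\bar\eta=-p'(\phi'+\varepsilon a/\bar\eta)$$

and $\kappa\le\varepsilon/\bar\eta\le2\kappa$.

Next,

$$X'-X=-\varepsilon\phi'm'-\frac{\varepsilon^2}{\bar\eta}am'+\frac\varepsilon{\bar\eta}p(a-\phi').$$

By (3.8) and (3.9), the first term is at most $-\frac12\varepsilon\phi's'-cY+CW$. The second is $O(\sqrt{WY})$, because $\varepsilon^2\kappa\le\varepsilon\delta$. The third is at most $C\kappa(|a|+\sqrt W)^2\le CW$. Young's inequality completes the proof. □

We evaluate $\Phi$ at a point that lags behind $s+\phi$ by roughly one step. This choice allows (3.11) to cancel the terms of indefinite sign in Lemma 3.5.

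**Lemma 3.6.** *For $0<\mu\le1$ put $\varepsilon_1=\mu\varepsilon/2$, $\psi=a-\phi+\varepsilon_1s$ and $\sigma=s+\phi-\psi$. Then, with constants independent of $\mu$,*

$$(1+\varepsilon_1)\Phi(\sigma')-\Phi(\sigma)\le\phi'(a-\phi'+\varepsilon_1s')+CG\sqrt W+CG^2+C\eta(W+Y).$$

*Proof.* For a scalar sequence $\xi$ write $\partial\xi=\xi'-\xi+\varepsilon_1\xi'$. By (3.6), $s'-s=a-\phi'+O(G)$. Together with (3.13), this shows that each of

$$\partial s-\psi',\qquad\partial\phi,\qquad\psi'-\psi,\qquad\varepsilon_1\psi'-\varepsilon_1^2s'$$

is $O(G+\eta\sqrt W)$. Also $\varepsilon_1^2|s'|\le C\eta\sqrt Y$, since $\varepsilon^4\le\eta^2\varepsilon\delta$. As $\partial\sigma=\partial s+\partial\phi-\partial\psi$, it follows that

$$Z:=\psi'-\partial\sigma=O\big(G+\eta\sqrt{W+Y}\big).$$

Let $\theta=\theta(\sigma')$. Using convexity and $\Phi(0)=0$, and then (3.11) at the index $k+1$, we have

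$$\begin{aligned}(1+\varepsilon_1)\Phi(\sigma')-\Phi(\sigma)&\le\theta\,\partial\sigma=\theta\psi'-\theta Z\\&\le\phi'\psi'-(\phi'-\theta)^2+(\phi'-\theta)Z-\phi'Z+CG^2\\&\le\phi'\psi'+Z^2/4+|\phi'Z|+CG^2.\end{aligned}$$

Finally, $\phi'\psi'=\phi'(a-\phi'+\varepsilon_1s')+O(\eta W)$ by (3.13). □

**Theorem 3.1.** *Let $A$ be an M-matrix satisfying (2.1), with mixing constant $\tau$, and let $0<\omega<1$. There are constants $\eta_0\in(0,\frac12]$, $c\in(0,1)$ and $C$, depending only on $\tau$ and $\omega$, with the following property. If (2.5) holds and $\eta\le\eta_0$, then for every $f$ with $f_1\ge0$ and every $z^0\ge0$ the new PGAOR satisfies*

$$\|z^k-z^*\|\le\frac C\varepsilon(1-c\varepsilon)^k\|z^0-z^*\|,\qquad k\ge0.\tag{3.15}$$

*Proof.* For $\mu\in(0,1]$ and $\Gamma\ge1$ to be chosen, define

$$E=K+\mu X+\Phi(\sigma)+\Gamma V,\qquad\mathcal N=K+\Phi(\sigma)+\|u\|^2.$$

Until $\mu$ and $\Gamma$ are fixed, all constants are independent of them.

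We first compare $E$ with $\mathcal N$. By (3.8), $a^2\le C\eta\mathcal N$. Since $\sigma=(1-\varepsilon_1)s+2\phi-a$, relations (3.8) and (3.10) give $\delta(s^2+m^2)\le C\mathcal N$. Using $\varepsilon^2\le\eta\delta$, we obtain

$$|X|\le C\sqrt{K\delta}\,|m|\le C\mathcal N,\qquad c\|u\|^2-C\eta\mathcal N\le V\le C\mathcal N.\tag{3.16}$$

Next add the estimates of Lemmas 3.4–3.6, with the weights they have in $E$. The terms $a\phi'$ and $\varepsilon_1\phi's'$ cancel, leaving $-\phi'^2-\kappa a^2$. By (3.6), $\phi'^2+\kappa a^2\ge W/2-CG^2$. Young's inequality bounds the term in $G\sqrt W$ by $W/8+CG^2$. Hence

$$E'-E\le-\big(\tfrac38-C\mu\big)W-c\mu Y-\varepsilon_1\Phi(\sigma')+(C-c\Gamma)G^2+C\Gamma\eta(W+Y).\tag{3.17}$$

Choose $\mu$ so small that $C\mu\le1/8$ in (3.17) and $\mu|X|\le\mathcal N/4$ in (3.16). Then choose $\Gamma$ so large that the coefficient of $G^2$ in (3.17) is nonpositive and $c\Gamma\ge1$ in (3.16). Finally choose $\eta_0$ so small that, for $\eta\le\eta_0$,

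$$\tfrac12\mathcal N\le E\le C\mathcal N,\qquad E'-E\le-c\big(W+\varepsilon\Phi(\sigma')\big).$$

These three choices depend only on $\tau$ and $\omega$. By Lemma 3.5, $\varepsilon(K'+\|u'\|^2)\le CW$. Thus $E'-E\le-c\varepsilon E'$, and

$$\mathcal N_k\le C(1+c\varepsilon)^{-(k-1)}\mathcal N_1.\tag{3.18}$$

We now bound the error by $\mathcal N$. By (3.9), $\|e^\perp\|^2\le C(s^2+\|u\|^2)$. Also $\|e\|\le|s|+C\|e^\perp\|$, so $\|e\|^2\le C\mathcal N/\delta$. Since $x-x^*=b^\top e-a/\bar\eta$,

$$\|z^k-z^*\|^2\le C(\delta^{-1}+\eta^{-1})\mathcal N_k\le C\varepsilon^{-2}\mathcal N_k.\tag{3.19}$$

It remains to bound $\mathcal N_1$. Let $\Delta=\|z^0-z^*\|$, so that $|a_0|\le C\eta\Delta$. Equation (3.4) gives

$$(\omega^{-1}I-\alpha L-T)e^1=Be^0+a_0q+w^1-w^*.$$

Its inner product with $e^1$ yields $(\omega^{-1}-1-C\eta)\|e^1\|\le C\Delta$. After decreasing $\eta_0$ if necessary, we have $\|e^1\|+\|u^1\|\le C\Delta$. Then $|a_1|+|p_1|\le C\eta\Delta$ and $|\sigma_1|\le C\Delta$, so $\mathcal N_1\le C\Delta^2$. Together with (3.18) and (3.19), this proves (3.15). □

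## 4. Comparison Theorems

The linear part of (2.2) is

$$\mathcal L=I-(\Omega^{-1}\tilde D-\alpha\tilde L)^{-1}\tilde A.$$

For $\Omega=wI$ and $\alpha=r/w$, this is the matrix $\tilde L_{r,w}$ of [12], and $t=-h$ gives the unpreconditioned matrix $L_{r,w}$. We compare both $\rho(\mathcal L)$ and the worst-case factor of the projected iteration,

$$\mathcal R=\sup_{f:\,f_1\ge0}\ \sup_{z^0\ge0}\ \limsup_{k\to\infty}\|z^k-z^*\|^{1/k}.$$

Neither quantity is affected by the scaling in Section 2.

**Theorem 4.1.** *Let $A$ be an M-matrix satisfying (2.1), with mixing constant $\tau$. If $-h\le t\le0$, $0\le\alpha\le1$ and the diagonal entries of $\Omega$ lie in $(0,1]$, then*

$$\mathcal R\ge\rho(\mathcal L)\ge1-8\tau\delta.$$

*Proof.* Here $\tilde A$ has positive diagonal and nonpositive off-diagonal entries. With $\tilde M=\Omega^{-1}\tilde D-\alpha\tilde L$ we have $\tilde M^{-1}\ge0$ and $\tilde M\ge\tilde D-\tilde L\ge\tilde A$, so $\mathcal L\ge0$.

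Take $f=\mathbf 1$, so that $z^*=A^{-1}\mathbf 1>0$, and let $z^0-z^*$ be a nonnegative Perron vector of $\mathcal L$. The linear iterates are positive, so they coincide with the projected ones. This proves the first inequality.

For the second we may assume $\delta\le1/3$ and $\rho(\mathcal L)<1$. Let $\rho(\mathcal L)<\xi<1$. The vector $(x,y)=(\xi I-\mathcal L)^{-1}\tilde M^{-1}\mathbf 1$ is positive, and

$$\big[\xi(\tilde D-\tilde L)-\tilde U\big]\binom xy\ge\big[\tilde A-(1-\xi)\tilde M\big]\binom xy=\mathbf 1.$$

The first row gives $\xi x>b^\top y$. In row $i\ge2$, the terms containing $t_i$ add up to

$$t_i\Big(\xi x-\xi\sum_{j\le i}b_jy_j-\sum_{j>i}b_jy_j\Big)\le0.$$

Therefore $y>Ly+\xi^{-1}Uy$. Multiply row $i$ by $\pi_i/y_i$, sum over $i$, and use $\zeta\ge1+\log\zeta$ for each ratio. Since $\sum_{i,j}\pi_iJ_{ij}(\log y_j-\log y_i)=0$, we obtain

$$1>1-\delta+(\pi^\top U\mathbf 1)\log(1/\xi).$$

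Thus $(1-\xi)\,\pi^\top U\mathbf 1<\delta$.

To bound $\pi^\top U\mathbf 1$, note that $\pi_j(1-\delta_j)=\sum_{i\ne j}\pi_iJ_{ij}\le1-\pi_j$. Hence $\pi_j\le(1+\delta)/2\le2/3$. Some initial segment $\mathcal I$ of the indices therefore has $\pi$-mass in $[1/6,5/6]$. Applying (2.3) to its indicator vector gives

$$\pi^\top U\mathbf 1\ge\sum_{i\in\mathcal I,\,j\notin\mathcal I}\pi_iJ_{ij}\ge\frac5{36\tau}>\frac1{8\tau}.$$

The result follows on letting $\xi$ decrease to $\rho(\mathcal L)$. □

**Theorem 4.2.** *Let $A$ be an M-matrix satisfying (2.1), with mixing constant $\tau$, and let $0\le\alpha\le1$ and $0<\omega<1$. In the new PGAOR take $\eta=\eta_0$ and $\varepsilon=\min\{\eta_0/2,\sqrt{\eta_0\delta}\}$. There is $c_*=c_*(\tau,\omega)>0$ such that*

$$\max\{\mathcal R_{\rm new},\rho(\mathcal L_{\rm new})\}\le1-c_*\sqrt\delta.\tag{4.1}$$

*Let "old" refer to any parameters allowed in Theorem 4.1. Then*

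$$1-\mathcal R_{\rm new}\ge\frac{c_*}{8\tau\sqrt\delta}\,(1-\mathcal R_{\rm old}),\tag{4.2}$$

*and the same inequality holds for the spectral radii. In particular, if $\delta<(c_*/(8\tau))^2$, then*

$$\max\{\mathcal R_{\rm new},\rho(\mathcal L_{\rm new})\}<\rho(\mathcal L_{\rm old})\le\mathcal R_{\rm old}.$$

*Proof.* Since $\varepsilon\ge\eta_0\sqrt\delta/2$, the bound on $\mathcal R_{\rm new}$ follows from Theorem 3.1.

For the spectral radius take $f=\mathbf 1$, so that $z^*>0$. If $z^0$ is close enough to $z^*$, then (3.15) keeps every iterate positive. Hence $z^k-z^*=\mathcal L_{\rm new}^k(z^0-z^*)$, and (3.15) gives $\rho(\mathcal L_{\rm new})\le1-c\varepsilon$. This proves (4.1). The remaining statements follow from Theorem 4.1. □

With these parameters, and for fixed $\tau$ and $\omega$, the error is reduced by any fixed factor in $O(\delta^{-1/2}\log(2/\delta))$ steps. The next theorem shows that the power of $\delta$ cannot be improved. Its proof adapts the symmetrisation argument of Nisan and Szegedy [15], and uses two classical results [7].

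- *Markov's inequality.* A polynomial $Q$ of degree $d$ satisfies $\max_{[0,1]}|dQ/dp|\le2d^2\max_{[0,1]}|Q|$.
- *Bernstein's approximation theorem*, in a special case. A polynomial bounded by $\Lambda$ on the complex disc $|1-p|\le2$ is within $2^{1-d}\Lambda$, on $[0,1]$, of a polynomial of degree at most $d$.

**Theorem 4.3.** *Let $n\ge4$ and $A=((n+1)I-\mathbf 1\mathbf 1^\top)/n$, for which $v=\mathbf 1$ gives $\tau=1$ and $\delta=1/(n-1)$. In the unscaled variables, fix an admissible real $t$, a positive diagonal $\Omega$ and $\alpha\in[0,1]$. Suppose that, for some $k\ge1$,*

$$|x^k-x^*|\le\tfrac18\|z^0-z^*\|_\infty$$

*for all $z^0\ge0$ and all $f$ with $f_1>0$.*

*(a) If $\alpha=0$, then $k\ge\sqrt n/6$.*

*(b) If all $|t_i|$ and $\Omega_{ii}$ are at most $M$ and $n\ge2M+2$, then $k\ge c_M\sqrt n$, where $c_M>0$ depends only on $M$.*

*Proof.* After scaling, the off-diagonal entries of $J$ equal $1/(n-1)$. Thus $S_0y=y^\perp$ and $b=\pi$, which gives the stated $\tau$ and $\delta$. We now return to the unscaled variables.

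Let $\chi\in\{0,1\}^n$ have $\chi_1=1$ and exactly $l$ zeros. Then $(A\chi)_i=(l+1)/n$ whenever $\chi_i=1$. For $\Lambda>0$ put

$$z^*=\Big(\Lambda+\frac1{l+1}\Big)\chi,\qquad f=Az^*-\Lambda(\mathbf 1-\chi),\qquad z^0=\Lambda\chi.$$

Then $f_1>0$ and $z^*$ solves (1.2). Define vectors $\xi^j$, independent of $\Lambda$, by $\xi^0=0$ and

$$\xi^{j+1}=\operatorname{diag}(\chi)\Big(\xi^j-\Omega\tilde D^{-1}\big[\tilde A\xi^j-\tfrac1nP(t)\mathbf 1-\alpha\tilde L(\xi^{j+1}-\xi^j)\big]\Big).\tag{4.3}$$

For large $\Lambda$ we have $z^j=z^0+\xi^j$ for all $j\le k$. Indeed, by induction, component $i$ before projection is $\Lambda+\xi_i^{j+1}>0$ if $\chi_i=1$. If $\chi_i=0$, it is $-\Lambda\Omega_{ii}/\tilde D_{ii}$ plus a term independent of $\Lambda$, and so is negative. The hypothesis therefore gives $|\xi_1^k-1/(l+1)|\le1/8$.

Now let $\chi_2,\dots,\chi_n$ vanish independently with probability $p$, and let $Q(p)$ be the expectation of $\xi_1^k$. By (4.3), $\xi_1^k$ is a polynomial in these variables. A monomial involving $j$ distinct variables has expectation $(1-p)^j$, so $Q$ is a polynomial. On $[0,1]$ it is within $1/8$ of

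$$F(p)=\mathbb E\frac1{l+1}=\frac{1-(1-p)^n}{np}.$$

We have $0\le F\le1$, $F(0)=1$ and $F(4/n)\le1/4$. If a polynomial of degree $d$ is within $3/16$ of $F$ on $[0,1]$, Markov's inequality gives

$$\frac38\cdot\frac n4\le2d^2\cdot\frac{19}{16},\qquad\text{and hence}\qquad d\ge\frac{\sqrt n}6.\tag{4.4}$$

If $\alpha=0$, then $\deg Q\le k$, which proves (a).

For (b), we have $\tilde D_{ii}\ge1/2$. The entries of $\tilde A$ are bounded in modulus by $C_M$ on the diagonal and in the first column, and by $C_M/n$ elsewhere. In (4.3), replace each $\chi_i$ by 2 and every coefficient by its modulus. The resulting first component bounds $|Q(p)|$ for $|1-p|\le2$. Forward substitution amplifies the maximum norm by at most $(1+C_M)(1+C_M/n)^n$, so, after enlarging $C_M$, this bound is at most $C_M^k$.

By Bernstein's theorem, $Q$ is then within $1/16$ on $[0,1]$ of a polynomial whose degree is at most $k$ times a constant depending only on $M$. Now (4.4) proves (b). □

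## 5. Examples

The following examples are analytical, and describe when the mixing constant is under control.

**Example 5.1.** Let $A$ tend, through nonsingular M-matrices with unit diagonal, to an irreducible singular M-matrix of fixed order $n\ge3$. Take $v$ to be the Perron vector. The normalised Perron vectors and the inverse of $S_0$ on vectors of mean zero depend continuously on the matrix, up to and including the limit. Hence $\tau$ stays bounded while $\delta\to0$. The gain in (4.2) is therefore unbounded near every such singular matrix.

**Example 5.2.** Let $A$ be an M-matrix with unit diagonal. Suppose that, before scaling,

$$|a_{ij}|\le M/n\ \ (i\ne j),\qquad b^\top\mathbf 1\ge1/M,\qquad\big((I-A_{22})^2\big)_{ij}\ge1/(Mn)\ \ \text{for all }i,j.$$

Take $v$ to be the Perron vector. We claim that, for large $n$, $\tau$ is bounded in terms of $M$ alone. In this example $c$ and $C$ depend only on $M$.

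The Jacobi matrix of $S$ has entries at most $C/n$, and its square has entries at least $c/n$. Its spectral radius is thus at least $c$, and each of its two Perron vectors has entries within a factor $C$ of one another. After scaling, $b\le C\pi$, and the stochastic matrix $\Pi=J/(1-\delta)$ satisfies $\Pi^2\ge c\mathbf 1\pi^\top$.

It follows that $\Pi^2$ contracts vectors of mean zero by the factor $1-c$ in both $\|\cdot\|$ and $\|\cdot\|_1$. In both norms, $y^\perp$ is therefore bounded by $C$ times $(I-\Pi)y$. The claim follows from $S_0=(1-\delta)(I-\Pi)$ and $2\langle(I-\Pi)y,y\rangle\ge\|(I-\Pi)y\|^2$.

This covers the nonsymmetric Toeplitz M-matrix of [12, Example 5.2], whose entries cycle through $-2/n$, $0$ and $-1/(n+2)$ on each side of the diagonal. Any two indices are joined by at least $n/3-O(1)$ paths of length two. The row sums are $O(1/n)$, so $\delta=O(1/n)$. For fixed $\omega$ and large $n$, the gain in (4.2) is thus at least a constant multiple of $\sqrt n$. Our column differs from the one tried experimentally in [12], which we have not analysed.

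**Example 5.3.** A sparse first row can make the third condition in (2.3) restrictive. One extra variable removes both this condition and the assumption $f_1\ge0$. Given any irreducible M-matrix $A$ of order at least two and any $f$, consider the problem with data

$$\begin{pmatrix}1&-b^\top\\0&A\end{pmatrix},\qquad\binom0f.$$

It satisfies (2.1) with $S=A$, and its $y$-component solves $LCP(A,f)$. We are free to choose $b=\pi$ in the scaled variables. Theorem 3.1 then applies to every right-hand side, with $\tau$ determined by the first two conditions in (2.3).

## 6. Conclusion

For M-matrices with bounded mixing constant, the comparison range of Liu and Li cannot give a worst-case convergence factor better than $1-O(\delta)$. A positive column $t$, together with under-relaxation, gives the factor $1-c\sqrt\delta$ at an extra cost of $O(n)$ per step. The estimate holds for the projected iteration itself, uniformly over $z^0\ge0$ and all $f$ with $f_1\ge0$.

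The parameters require a vector $v>0$ with $Sv\ge0$, an upper bound for $\tau$, and a lower bound for $\delta$ of the correct order. We have not computed numerical values for $\eta_0$ and $c$, or optimised their dependence on $\tau$. The theorems promise no gain when $\tau\delta$ is of order one, and the upper bound does not cover $\omega=1$.
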